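# The Price of Unknown Clusters in Semi-parametric Multitask Learning: Minimax Rates for Many Small Tasks via Thue–Roth Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered multitask estimators are usually justified by an oracle property: they do as well as if the clusters were known. We show that with many small tasks and task-specific nonparametric nuisances, no estimator has this property, even for well-separated clusters. Consider $m$ partially linear tasks of fixed size, with $d$ covariates, nuisances of combined Hölder smoothness $s$, and treatment effects taking $K$ values. An oracle estimates these values at rate $m^{-s/(2s+d)}$. Without the partition, the dimension $d$ is replaced by a multiple $\gamma d$. For two clusters, $\gamma=2$. When the propensity score is unrestricted, $\gamma=7/3$ for three clusters and $3-2/K\le\gamma\le3$ in general. Unknown membership therefore at most triples the dimension, and the factor three is sharp. The estimators are built from the auxiliary polynomials of Diophantine approximation. We also show that the oracle exponent returns at a task size of order $\log m/\log\log m$, before exact cluster recovery is possible.

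## 1. Introduction

Multitask learning is most attractive when each task has too little data to stand alone. Think of a treatment studied in thousands of small clinics, each with its own patient mix, prescribing habits and baseline outcomes. If the effects take only a few values, one hopes to estimate each value by pooling the clinics that share it. The benchmark is an oracle that knows which clinics these are. In parametric models it can be matched when the task size grows (Hahn and Moon, 2010; Bonhomme and Manresa, 2015; Duan and Wang, 2023).

Chen and Mukherjee (2026) extend this oracle property to tasks with unrelated infinite-dimensional nuisances. They combine adaptive fusion with Neyman-orthogonal losses (Chernozhukov et al., 2018). Their argument recovers the partition exactly, and their pooled rate needs the number of tasks in a cluster to be at most of the order of the task size. Higher-order orthogonality weakens such growth conditions for finite-dimensional nuisances (Bonhomme et al., 2026). This leaves open whether large tasks are needed for the oracle property or only for its proof.

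Parametric experience suggests the latter. The atoms of a separated binomial mixture can be estimated at rate $m^{-1/2}$ from a fixed number of trials per task (Blischke, 1964). Known losses from latent membership arise when components approach each other (Heinrich and Kahn, 2018; Chakraborty and Maity, 2026). Minimax theory for rough nuisances and unknown covariate laws concerns a single large sample (Robins et al., 2008, 2009; Aronow and Lopatto, 2026; Dobriban et al., 2026).

**Contribution.** We show that latent clusters and heterogeneous nuisances together change the minimax exponent.

- We determine the minimax rate, up to logarithms, for two clusters, and for three clusters with an unrestricted propensity score. Both rates are polynomially slower than the oracle rate.
- For every $K$, we construct an estimator with effective dimension arbitrarily close to $3d$. The direct moment equation gives $Kd$. We prove that no factor below three works for all $K$.
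- We find the order of the task size at which the polynomial loss disappears.

For one covariate, Lipschitz baseline outcomes and unrestricted propensity scores, the exponents are as follows.

| Partition known | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|
| $m^{-1/3}$ | $m^{-1/4}$ | $m^{-3/13}$ | $m^{-1/5}$ |

**Notations.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. A polynomial is *multi-affine* if it has degree at most one in each variable, and $\partial_A=\prod_{i\in A}\partial_i$. Constants $c,C>0$ may change between lines. They depend on the fixed model parameters but not on $m$ or $n$, whereas $C_n$ may depend on $n$. Throughout, $m$ is sufficiently large.

## 2. Method: Matching at Several Scales

### 2.1 Problem Setup

There are $m$ independent tasks. Task $j$ consists of $n$ independent copies of $(X,T,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$ with
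$$
\mathbb E[Y\mid X,T]=\theta_jT+g_j(X),\qquad \Pr(T=1\mid X)=\pi_j(X).
$$
The functions $g_j,\pi_j$ and the covariate law are unknown and unrelated across tasks. The two functions have Hölder exponents $s_g\in(0,1]$ and $s_\pi\in[0,1]$. Put
$$
s=s_g+s_\pi,\qquad \Delta_\gamma=m^{-s/(2s+\gamma d)} .
$$

**Clustering structure.** Fix $K\ge2$ and $0<\delta\le1/(2K)$. There is an unknown partition $S_1,\dots,S_K$ of $[m]$ with $\theta_j=\beta_k$ for $j\in S_k$. The target is the vector of centres
$$
\beta\in\mathcal B=\{b\in[-\tfrac12,\tfrac12]^K:\ b_{k+1}-b_k\ge\delta\text{ for all }k<K\}.
$$
Define $\mathcal B'$ in the same way with $[-1,1]$ and $\delta/2$.

**Orthogonal matched differences.** For $r\le1$, divide $[0,1]^d$ into cubes of side $1/\lceil1/r\rceil$. Two observations from one task are *matched at radius $r$* if they lie in the same cube and $T\ne T'$. Their difference $Z=(T-T')(Y-Y')$ satisfies
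$$
\mathbb E[Z\mid X,X',T\ne T']=\theta+\frac{\{\pi(X)-\pi(X')\}\{g(X)-g(X')\}}{\pi(X)\{1-\pi(X')\}+\pi(X')\{1-\pi(X)\}}. \tag{1}
$$
The bias is a product of two nuisance increments and is $O(r^s)$, while a match has probability of order $r^d$. This is the close-pair idea of Robins et al. (2008).

Given radii $r_0,\dots,r_R$, take $R+1$ fixed disjoint pairs from each task. Let $U_j$ indicate that pair $i$ of task $j$ is matched at radius $r_i$ for every $i$. For multi-affine $F$, define
$$
\hat S(F)=\frac1{m\prod_ir_i^d}\sum_{j=1}^mU_j\,F(Z_{j0},\dots,Z_{jR}). \tag{2}
$$

### 2.2 Two-Stage Estimator

Suppose we aim at accuracy $\Delta$. Pairs with biases $\Delta^{a_i}$ occur together with probability of order $\Delta^{(d/s)\sum a_i}$. So we want a polynomial that is $O(\Delta)$ near every centre and reacts when one centre moves, with $\sum a_i$ as small as possible.

**Definition 2.1 (Index).** Give the variables weights $a_i\ge0$, and write $a(A)=\sum_{i\in A}a_i$. A multi-affine $F$ has *index at least $t$ at $y\in\mathbb R$* if $\partial_AF(y\mathbf 1)=0$ whenever $a(A)<t$. Equivalently, $F$ is a linear combination of the products $\prod_{i\in A}(z_i-y)$ with $a(A)\ge t$.

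**Definition 2.2 (Separating system).** A separating system consists of weights $a_0=1$ and $a_1,\dots,a_R\in[0,1)$, and multi-affine polynomials $F_{k,b}$ for $k\in[K]$, $b\in\mathcal B'$. The coefficients are uniformly bounded and, for every $l\in[K]$,
$$
F_{k,b}\text{ has index at least }1\text{ at }b_l,\qquad \partial_0F_{k,b}(b_l\mathbf 1)=1\{l=k\}.
$$
Its *cost* is $\sum_ia_i$.

Lemma B.1 constructs such systems. Fix one of cost at most $\gamma$, and let $\Delta=\Delta_\gamma$.

**Stage 1: Localization.** Use (2) with $2K$ pairs, all at radius $(\log m)^{-3/s}$. Let $\tilde\beta$ minimize
$$
\hat S\Big(\prod_{l=1}^K(z_{2l-2}-b_l)(z_{2l-1}-b_l)\Big)\quad\text{over }b\in\mathcal B .
$$
This is a version of the classical moment criterion for finite mixtures (Lindsay, 1989).

**Stage 2: Refinement.** Use (2) with radii $r_i=(c_*\Delta^{a_i})^{1/s}$, where $c_*$ is a small constant. Let $\hat\beta$ minimize $\max_k|\hat S(F_{k,b})|$ over $b\in(\Delta\mathbb Z)^K$ with $\|b-\tilde\beta\|\le2/\log m$.

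Neither stage fits a nuisance function or assigns a task to a cluster.

## 3. Theoretical Analysis

**Assumption 3.1 (Task regularity).** In every task, $X$ has a density bounded by $4$, $\pi_j\in[1/4,3/4]$, $\mathbb E[Y^2\mid X,T]\le1$, and
$$
|g_j(x)-g_j(x')|\le\|x-x'\|^{s_g},\qquad|\pi_j(x)-\pi_j(x')|\le\|x-x'\|^{s_\pi}.
$$

**Assumption 3.2 (Clusters).** We have $\beta\in\mathcal B$ and $|S_k|\ge m/(4K)$ for every $k$.

**Discussion of assumptions.** The numerical constants are chosen for convenience. Covariate densities need not be smooth or bounded below. When $s_\pi=0$, the propensity score is restricted only by overlap. The separation $\delta$ is fixed and the clusters are balanced, so none of the losses below comes from close or rare clusters.

Let $\mathcal R_K(m,n)=\inf_{\hat\beta}\sup\mathbb E\|\hat\beta-\beta\|$ be the minimax risk under these assumptions. Let $\mathcal R_K^{\rm or}(m,n)$ be the same risk when the estimator is given the partition. The benchmark follows from standard arguments.

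**Proposition 3.3 (Oracle Rate).** For $2\le n\le m^{1/3}$,
$$
c\,(mn^2)^{-s/(2s+d)}\le\mathcal R_K^{\rm or}(m,n)\le C\Delta_1 .
$$

The next two theorems are the main results.

**Theorem 3.4 (Upper Bounds).** The two-stage estimator satisfies $\sup\mathbb E\|\hat\beta-\beta\|\le C\Delta_\gamma$ in each of these cases:

1. $K=2$, $\gamma=2$ and $n\ge8$;
2. $K=3$, $\gamma=7/3$ and $n\ge14$;
3. $K\ge4$, any fixed $\gamma>3$, and $n\ge n_0(K,\gamma)$, where $n_0$ does not depend on $m$.

**Theorem 3.5 (Lower Bounds).** Let $K\ge2$.

- (a) For all $n\ge2$, $\ \mathcal R_K(m,n)\ge(n\log m)^{-Cn}\,\Delta_2$.
- (b) If $s_\pi=0$, then for every fixed $n\ge2$, $\ \mathcal R_K(m,n)\ge(\log m)^{-C_n}\,\Delta_{3-2/K}$.

For fixed $n\ge14$, the minimax rates up to logarithmic factors are therefore
$$
m^{-s/(2s+2d)}\quad(K=2),\qquad\qquad m^{-s/(2s+7d/3)}\quad(K=3,\ s_\pi=0).
$$
Letting $K$ grow in (b) shows that the constant $3$ in Theorem 3.4 cannot be lowered uniformly in $K$. Orthogonality raises the usable smoothness from $s_g$ to $s_g+s_\pi$, but by (a) it does not restore the oracle rate.

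Our last theorem says how large the tasks must be for the polynomial loss to vanish.

**Theorem 3.6 (Critical Task Size).** Let $2\le n=m^{o(1)}$ and $\ell_m=\log m/\log\log m$. There are constants $c_0,c_1,C_0>0$ such that
$$
\frac{\mathcal R_K(m,n)}{\mathcal R_K^{\rm or}(m,n)}\ \begin{cases}\ \ge m^{c_1}&\text{if }n\le c_0\ell_m,\\[2pt] \ =m^{o(1)}&\text{if }n\ge C_0\ell_m.\end{cases}
$$

Exact recovery needs $n\gtrsim\log m$, since even with known nuisances a task with binary outcomes is misclassified with probability at least $e^{-Cn}$. The oracle exponent thus returns strictly earlier. These results are consistent with those of Chen and Mukherjee (2026), whose tasks are much larger.

## 4. Conclusion

With heterogeneous nonparametric nuisances and small tasks, not knowing the clusters multiplies the covariate dimension by a factor between two and three.

Several questions remain. For $K\ge4$ we only place the factor in $[3-2/K,3]$. For $s_\pi>0$ our lower bound on it is $2$, which we match only when $K=2$. The task size $n_0(K,\gamma)$ given by Roth's construction is very large, so that case identifies a statistical limit rather than a practical method. We have not determined the logarithmic factors or treated Hölder exponents above one.

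---

## Appendix A. Roadmap of the proof

Appendix B is algebraic. It constructs separating systems and shows that none has cost below $3-2/K$. The constructions follow Thue (1909) and Roth (1955), with the cluster centres in the place of conjugate algebraic numbers.

Appendix C controls the statistics (2). It then shows that *every* statistic of a task is subject to an algebraic obstruction. The reason is that varying the covariate density isolates each pattern of distances among the observations. Appendix D proves the main results, and Appendix E states the standard facts we use.

## Appendix B. Deterministic analysis

**Lemma B.1.** Separating systems exist with cost $2$ in three variables if $K=2$, with cost $7/3$ in seven variables if $K=3$, and with cost at most $\gamma$ if $K\ge4$ and $\gamma>3$.

*Proof.* **Two clusters.** For $l\ne k$, take $(z_0-b_k)(z_1-b_l)(z_2-b_l)/(b_k-b_l)^2$ with weights $(1,\frac12,\frac12)$.

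**Three clusters.** Let $u_l(x)=(x-b_l)/\prod_{l'\ne l}(b_l-b_{l'})$, so that $u_1+u_2+u_3=0$. With indices modulo three, put $P_l=u_l^3(u_{l+1}-u_{l+2})$. As an alternating quartic form in $u$, the sum $\sum_lP_l$ is a multiple of $u_1+u_2+u_3$, so it vanishes. Hence
$$
H(z_0,x)=\sum_lP_l(x)\prod_{l'\ne l}(z_0-b_{l'})
$$
is affine in $z_0$ and has degree at most four in $x$.

The polynomial $H(b_l,\cdot)$ is a nonzero multiple of $P_l$, so it has a triple zero at $b_l$. Also $P_{k+1}(b_k)=-u_{k+1}(b_k)^4\ne0$, which gives $\partial_0H(b_k,b_k)\ne0$.

Polarize $x$ into four variables of weight $1/3$ (Fact E.1). The result has index at least one at every $b_l$. Multiply it by $\prod_{l\ne k}(y_l-b_l)$, using two new variables of weight zero, and normalize. The coefficients are bounded by continuity and compactness of $\mathcal B'$.

**Many clusters.** Let $V(t)$ be the volume of $\{y\in[0,1]^q:\sum y_i\le t\}$, and define $t^*$ by $(K-1)V(t^*)=1$. The law of large numbers gives $t^*/q\to1/2$. Fix $q$ with $t^*>3$ and $q/(t^*-2)\le\gamma-1$. Then fix $t\in(t^*-1,t^*)$ with
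$$
(K-1)V(t)+V(1)>1. \tag{3}
$$

Consider polynomials $Q(x_1,\dots,x_q)$ of degree at most $D_i=D^{q+1-i}$ in $x_i$. Require $\partial^\nu Q(b_l\mathbf 1)=0$ whenever $l\ne k$ and $\sum_i\nu_i/D_i<t$. As $D\to\infty$, the ratio of equations to unknowns tends to $(K-1)V(t)<1$. So a nonzero solution exists for large $D$.

The right side of Dyson's inequality (Fact E.3) tends to one as $D\to\infty$. Fix $D$ so large that it is also below the left side of (3). Then every nonzero solution has a derivative $G=\partial^\nu Q$ with $\sum\nu_i/D_i<1$ and $G(b_k\mathbf 1)\ne0$. The pairs $(b,Q)$ with $b\in\mathcal B'$ and $Q$ a solution of unit coefficient norm form a compact set. We can therefore choose $G$ with bounded coefficients and $|G(b_k\mathbf 1)|\ge c$, uniformly in $b$.

Polarize $x_i$ into $D_i$ variables of weight $1/\{D_i(t-1)\}$. The resulting $\tilde G$ has index at least one at each $b_l$ with $l\ne k$. Take $F_{k,b}=(z_0-b_k)\tilde G/G(b_k\mathbf 1)$. The cost is $1+q/(t-1)\le\gamma$. ∎

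For the converse we let generic points collide, a standard specialization device in interpolation theory.

**Lemma B.2.** Let $F(z,x)\ne0$ have degree at most $D$ in $z$ and be multi-affine in $x$. Suppose the weights of $x$ are at most $a^*$ and sum to $W$. If $F(y,\cdot)$ has index at least $t$ at $y$ for $2D+2$ algebraically independent reals $y$, then
$$
2t\le W+Da^* .
$$

*Proof.* The hypotheses form a homogeneous linear system for the coefficients of $F$, with entries that are integer polynomials in the points. Any minor that vanishes at algebraically independent points vanishes identically. So a nonzero solution exists for every choice of points.

Choose the points $i\eta$ and $1/(i\eta)$ for $i\in[D+1]$. Normalize the solutions and let $\eta\to0$ along a subsequence. We obtain a nonzero limit $\sum c_{j,A}z^jx^A$.

If $a(A)<t$, the polynomial $z\mapsto(\partial_AF)(z,z\mathbf 1)$ has $D+1$ distinct zeros tending to zero. Its limit is therefore divisible by $z^{D+1}$, that is,
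$$
\sum_{B\supseteq A}c_{j-|B\setminus A|,\,B}=0\qquad(0\le j\le D),
$$
where terms with a negative first subscript are zero. Induction on $j$ gives $c_{j,A}=0$ whenever $a(A)+ja^*<t$.

The reversed polynomial $z^D(\prod_ix_i)F(1/z,1/x)$ also satisfies the index conditions at the points $i\eta$, because $x_i(1/x_i-1/y)=-(x_i-y)/y$. Its limit has coefficients $c_{D-j,A^c}$. So a nonzero $c_{j,A}$ satisfies both
$$
a(A)+ja^*\ge t\quad\text{and}\quad W-a(A)+(D-j)a^*\ge t .
$$
Adding these proves the lemma. ∎

**Lemma B.3.** Let $\beta_1,\dots,\beta_K$ be algebraically independent, and let the weights lie in $[0,1]$. Suppose a multi-affine $F$ has index at least one at every $\beta_k$, and that $f(z)=F(z\mathbf 1)$ has $f'(\beta_1)\ne0$. Then $\sum_ia_i\ge3-2/K$.

*Proof.* Order the weights as $a_0\ge a_1\ge\cdots$, adding unused variables of weight zero if necessary. Some first derivative of $F$ is nonzero at $\beta_1\mathbf 1$, so $a_0=1$. Put $\sigma=3-\sum a_i$ and assume $\sigma>0$. We must show that $\sigma\le2/K$.

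For $D\ge1$, obtain $F_D(z,x)$ by setting the first $D$ variables equal to $z$. It is nonzero and has degree at most $D$ in $z$. Each $F_D(\beta_k,\cdot)$ has index at least one at $\beta_k$. The remaining weights are at most $a_D$ and sum to
$$
W_D=2-\sigma-\sum_{1\le i<D}a_i .
$$
If $W_D<1$, then $F_D(\beta_k,\cdot)=0$ for all $k$, which is impossible when $D<K$. Thus
$$
W_D\ge1\qquad(1\le D\le K-1). \tag{4}
$$
If $D\ge1$ and $2D+2\le K$, Lemma B.2 gives $2\le W_D+Da_D\le2-\sigma+a_D$. Hence $a_1,\dots,a_D\ge\sigma$, and
$$
W_{D+1}\le2-(D+1)\sigma. \tag{5}
$$
Inequality (5) also holds for $D=0$.

**Case $K=2D+2$.** By (4) and (5), $\sigma\le1/(D+1)=2/K$.

**Case $K=2D+3$.** Put $\kappa=W_{D+1}-1$. Then $0\le\kappa\le1-(D+1)\sigma<1$, and $W_{D+2}\ge1$ gives $a_{D+1}\le\kappa$. Among the remaining variables of $F_{D+1}$, choose a minimal set $A$ with $a(A)>\kappa$. Then $a(A)\le2\kappa$.

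Set the variables in $A$ equal to $\beta_1$. The variables left have total weight below one, so the resulting polynomial vanishes identically at $z=\beta_1$. Write it as $(z-\beta_1)G$, where $\deg_zG\le D$. Since $a_i<1$ for $i\ge D+1$, the first derivatives of $F$ in those variables vanish at $\beta_1\mathbf 1$. Therefore $G(\beta_1,\beta_1\mathbf 1)=f'(\beta_1)\ne0$.

For $k\ge2$, the polynomial $G(\beta_k,\cdot)$ has index at least $1-a(A)$ at $\beta_k$. Lemma B.2 gives
$$
2-2a(A)\le1+\kappa-a(A)+D\kappa ,
$$
so $\kappa\ge1/(D+3)$. Consequently,
$$
\sigma\le\frac{D+2}{(D+1)(D+3)}\le\frac2{2D+3}.\qquad∎
$$

From now on, fix an interior point $\beta^0$ of $\mathcal B$ with algebraically independent coordinates.

**Corollary B.4.** For each $n$ there is a neighbourhood of $\beta^0$ on which
$$
\Big|\frac{d}{dz}F(z\mathbf 1)\Big|_{z=\beta_1}\le C_n\max_{k,\ a(A)<1}|\partial_AF(\beta_k\mathbf 1)|
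$$
for all multi-affine $F$ in at most $n$ variables and all weights in $[0,1]$ with $\sum a_i<3-2/K$.

*Proof.* By Lemma B.3, at $\beta^0$ the linear functional on the left is a combination of those on the right. The coefficients can be taken in $\mathbb Q(\beta^0)$, so the relation is an identity of rational functions of $\beta$. These functions are bounded near $\beta^0$. Only finitely many families $\{A:a(A)<1\}$ occur. ∎

## Appendix C. Probabilistic analysis

### C.1 Matched differences

A pair is matched at radius $r$ with probability between $\frac38(r/2)^d$ and $4r^d$. Given $U_j=1$, the $Z_{ji}$ are independent with second moments at most four. By (1), their means $\vartheta_{ji}$ satisfy $|\vartheta_{ji}-\theta_j|\le3r_i^s$. For a fixed number of pairs, it follows that
$$
\mathbb E\hat S(F)=\frac1m\sum_jw_jF(\vartheta_j),\qquad \mathbb E\sup_F|\hat S(F)-\mathbb E\hat S(F)|^2\le\frac{C}{m\prod_ir_i^d}. \tag{6}
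$$
Here $c\le w_j\le C$, with constants independent of the radii. The supremum is over multi-affine $F$ with bounded coefficients, and is controlled by summing the variances of the monomials.

**Lemma C.1.** If $n\ge4K$, then $\|\tilde\beta-\beta\|\le1/\log m$ with probability at least $1-(\log m)^C/m$.

*Proof.* By (6) and Chebyshev's inequality, with the stated probability the Stage 1 criterion equals
$$
\frac1m\sum_jw_j\prod_l(\theta_j-b_l)^2+O(\log^{-3}m)
$$
uniformly in $b$. Comparing with $b=\beta$ gives $\prod_l(\beta_k-\tilde\beta_l)^2\le C\log^{-3}m$ for every $k$. Both vectors are ordered and $\delta$-separated, so $\|\tilde\beta-\beta\|\le C\log^{-3/2}m$. ∎

### C.2 A submodel on a tree

We treat both parts of Theorem 3.5 together. In case (a), $\gamma=2$, and $\Lambda$ denotes any factor of size at most $(n\log m)^{Cn}$. In case (b), $\gamma=3-2/K$, and $\Lambda$ denotes any factor of size at most $(\log m)^{C_n}$. Put
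$$
\Delta=\Delta_\gamma,\qquad L=\lceil(3/s)\log_2(1/\Delta)\rceil,\qquad\lambda=1/(4dL).
$$

Starting from $[0,1]^d$, replace each cube by its $2^d$ corner cubes of relative side $(1-2\lambda)/2$, and do this $L$ times. The final cubes are the leaves of a tree and have total volume at least $1/2$. Let $\rho(x,x')=2^{-l}$ when the last common ancestor of the leaves $x,x'$ has depth $l$. This function satisfies the ultrametric inequality. Distinct leaves are at distance at least $\lambda\rho(x,x')$.

A nuisance $\xi=(p,\pi,g)$ consists of functions on the leaves, where $p\in[1/2,2]$ has average one and
$$
|\pi-\tfrac12|\le\lambda,\quad|g|\le\lambda,\quad|\pi(x)-\pi(x')|\le\lambda\rho(x,x')^{s_\pi},\quad|g(x)-g(x')|\le\lambda\rho(x,x')^{s_g}. \tag{7}
$$
Draw a leaf with probability proportional to $p$, and draw $X$ uniformly in it. Draw $T$ with mean $\pi(X)$, and $Y\in\{-1,1\}$ with mean $\theta T+g(X)$. After McShane extension and truncation of $\pi$ and $g$, Assumption 3.1 holds. The position within a leaf is uninformative, so we discard it.

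Let $\mu$ be the uniform law on the resulting finite sample space of one task. All task densities with respect to $\mu$ lie between $C^{-n}$ and $C^n$, and their $\theta$-derivatives are bounded by $C^n$.

**Patterns.** The *pattern* of $(x_1,\dots,x_n)$ is the matrix $\tau=(\rho(x_i,x_j))_{i,j}$. In this subsection, put
$$
r_1=1,\qquad r_i=\min_{j<i}\rho(x_i,x_j),\qquad|\tau|=\prod_ir_i .
$$
For $1\le l\le L$, the number of $i$ with $r_i\le2^{-l}$ is $n-N_l$, where $N_l$ counts the occupied nodes at depth $l$. So $|\tau|$ does not depend on the ordering. Placing the points one at a time shows that $\mu(\tau)\le|\tau|^d$ and that there are at most $\{n(L+1)\}^n$ patterns.

Call $\tau$ *good* if $|\tau|^s>\Delta^\gamma$. A good pattern has distinct leaves, and
$$
\mu(\text{pattern not good})\le\Lambda\Delta^{\gamma d/s}. \tag{8}
$$

Let $\Phi$ be a statistic of one task that is *invariant*, meaning unchanged by tree automorphisms and by permutations of the observations. It depends on the covariates only through their pattern. Let $\Psi_\tau(e,v;\vartheta)$ be its mean given $\tau$ when the observations are independent, with
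$$
\mathbb ET_i=e_i,\qquad\mathbb E[Y_i\mid T_i]=\vartheta_iT_i+v_i .
$$
This is a polynomial, affine in each $e_i$ and in each pair $(v_i,\vartheta_i)$. Call $(e,v)$ *admissible* if it satisfies (7) on $\{x_1,\dots,x_n\}$.

The next lemma uses an idea also found in Aronow and Lopatto (2026): an unknown design density gives access to any function of the covariates that is a combination of products of bounded factors.

**Lemma C.2.** For good $\tau$ and admissible $(e,v)$,
$$
\mu(\tau)\,|\Psi_\tau(e,v;\theta\mathbf 1)|\le C^nM,\qquad\text{where }M=\sup_\xi|\mathbb E_{\theta,\xi}\Phi| .
$$

*Proof.* **Products.** Fix $(\pi,g)$ satisfying (7), and let $\psi(x)=\mathbb E[\Phi\mid x]$. This function is symmetric. If $|\eta|\le1$ and $|u|\le1/3$, the density proportional to $1+u\eta$ is allowed. So the polynomial $u\mapsto\mathbb E_\mu[\psi\prod_i(1+u\eta(x_i))]$ is bounded by $C^nM$ on $[-\frac13,\frac13]$. By Fact E.2, its coefficient of $u^n$ is also bounded by $C^nM$. The polarization identity for symmetric multilinear forms costs a factor $n^n/n!$ and gives
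$$
\Big|\mathbb E_\mu\Big[\psi\prod_i\eta_i(x_i)\Big]\Big|\le C^nM\qquad\text{whenever all }|\eta_i|\le1. \tag{9}
$$

**Isolating the pattern.** Attach independent random signs $\sigma$ to the subtrees at depth $l$. Then $1\{\rho(x_i,x_j)\le2^{-l}\}=\mathbb E[\sigma(x_i)\sigma(x_j)]$. For each $i\ge2$, the pattern imposes one such condition, at distance $r_i$, and at most $2^d$ negations of such conditions, at distance $r_i/2$. Hence $1_\tau$ is a signed sum of at most $C^n$ averages of products as in (9). Thus (9) remains true with a factor $1_\tau$ inserted.

**Prescribing the values.** Fix a configuration $x^0$ with pattern $\tau$. Define a random map $\chi$ from the whole tree to the subtree spanned by $x^0$. It fixes the root, and sends each other node independently to a uniformly chosen child of its parent's image. This map does not increase $\rho$, so $\pi=e\circ\chi$ and $g=v\circ\chi$ satisfy (7).

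For each $x$ with pattern $\tau$, the event that $\chi(x_i)=x_i^0$ for all $i$ has probability at least $2^{-2dn}$. Indeed, at most $2n$ nodes of the spanned subtree have a sibling in it. On this event, $\psi(x)=\Psi_\tau(e,v;\theta\mathbf 1)$. Apply the previous step with $\eta_i(x)=1\{\chi(x)=x_i^0\}$ and average over $\chi$. ∎

**Lemma C.3.** Let $\tau$ be good and $\beta\in\mathcal B$, with $\beta$ near $\beta^0$ in case (b). Let $N$ be the supremum of $|\Psi_\tau(e,v;\beta_k\mathbf 1)|$ over $k$ and admissible $(e,v)$. Then, for all admissible $(e,v)$,
$$
\Big|\frac d{d\theta}\Psi_\tau(e,v;\theta\mathbf 1)\Big|_{\theta=\beta_1}\le\Lambda N/\Delta .
$$

*Proof.* Write $\Psi=\Psi_\tau$. The admissible set is convex and symmetric about $(\frac12\mathbf 1,0)$. By Fact E.2, $|\Psi(\cdot,\cdot;\beta_k\mathbf 1)|\le C^nN$ on its threefold dilate.

**Case (a).** Reorder the points so that $r=r_2$ is the smallest distance. We bound the derivative by $\Lambda r^{-s}N$ and by $\Lambda(r/|\tau|)^sN$. The geometric mean of these is $\Lambda|\tau|^{-s/2}N\le\Lambda N/\Delta$.

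*First bound.* Conditioning on $T_i$ gives
$$
\partial_{\vartheta_i}\Psi=e_i\,\partial_{v_i}\Psi+e_i(1-e_i)\,\partial_{e_i}\partial_{v_i}\Psi .
$$
Changing $e_i$ by $\lambda r^{s_\pi}$ and $v_i$ by $\lambda r^{s_g}$ stays within the dilate. Since $\Psi$ is affine in each of these variables, finite differences give the bound.

*Second bound.* Let $I_1=[n]$, and $I_i=\{j:\rho(x_i,x_j)<r_i\}$ for $i\ge2$. The smallest element of $I_i$ is $i$, so we may use the coordinates
$$
e=\tfrac12\mathbf 1+\sum_iu_i1_{I_i},\qquad v=\sum_iu_i'1_{I_i}.
$$
For $i\ge2$, let $i^-$ be the smallest index with $\rho(x_i,x_{i^-})\le r_i$. Apart from $I_i$, the indices $i$ and $i^-$ belong to the same sets. Hence $u_i=e_i-e_{i^-}$ and $u_i'=v_i-v_{i^-}$.

The box $|u_i|\le\lambda r_i^{s_\pi}/n$, $|u_i'|\le\lambda r_i^{s_g}/n$ is admissible. By Fact E.2, the coefficient of $u^\nu u'^{\nu'}$ in $\Psi(\cdot,\cdot;\beta_k\mathbf 1)$ is at most $\Lambda N\prod_ir_i^{-s_\pi\nu_i-s_g\nu_i'}$ in absolute value.

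For $l\ge1$, let $J_l=\{i\ge3:r_i\le2^{-l}\}$. If $i\in J_l$, then $I_i\subseteq J_l$. So $\Psi$ has degree at most $|J_l|$ in $(u_i)_{i\in J_l}$, and likewise in $(u_i')_{i\in J_l}$. Summing over $l$ shows that every monomial that occurs has $\prod_{i\ge3}r_i^{\nu_i}\ge|\tau|/r$, and the same holds for $\nu'$. Therefore
$$
|\Psi(e,v;\beta_k\mathbf 1)|\le N':=\Lambda(r/|\tau|)^sN \tag{10}
$$
for all $e\in[0,1]^n$ and $v\in[-2,2]^n$ with $|e_1-e_2|\le r^{s_\pi}$ and $|v_1-v_2|\le r^{s_g}$.

Now fix admissible $(e,v)$ and $|\theta|\le1/2$. Consider the quadratic $H(z)=\Psi(e,v;(z,z,\theta,\dots,\theta))$. Conditioning on $T_3,\dots,T_n$ writes it as an average of terms with $e_i\in\{0,1\}$ for $i\ge3$. In such a term, changing $\vartheta_i$ from $\beta_k$ to $\theta$ is the same as adding $e_i(\theta-\beta_k)$ to $v_i$. So (10) gives $|H(\beta_1)|,|H(\beta_2)|\le N'$.

The coefficient of $z^2$ in $H$ equals $e_1e_2$ times the coefficient of $y^2$ obtained on setting $e_1=e_2=1$, $v_1=v_2=y$ and $z=\beta_1$. By (10) and the same conditioning, it is at most $CN'$ in absolute value. Hence $|\Psi(e,v;\theta\mathbf 1)|=|H(\theta)|\le CN'$ for all $|\theta|\le1/2$. Fact E.2 then bounds the derivative by $Cn^2N'$.

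**Case (b).** Since $s_\pi=0$, every $e$ with $\|e-\frac12\mathbf 1\|\le\lambda/2$ is allowed. By extrapolation, $|\Psi(t,v;\beta_k\mathbf 1)|\le\Lambda N$ for all $t\in\{0,1\}^n$ and all $v$ in the dilate. As $\Psi(e,\cdot\,;\cdot)$ is an average over such $t$, it suffices to treat $e=t$.

For a treated observation $i$, let $\rho_i$ be its $\rho$-distance to the nearest control, with $\rho_i=1$ if there is none. A node containing a control has at least one point that is not treated. So at most $n-N_l$ treated observations have $\rho_i\le2^{-l}$, and $\prod_i\rho_i\ge|\tau|$.

Fix an admissible $v$. Give all treated observations with the same $\rho_i$ a common variable $\vartheta_i$, and call the resulting polynomial $G$. Suppose $|\vartheta_i-\beta_k|\le\lambda\rho_i^s$ for all treated $i$. Then $G(\vartheta)=\Psi(t,v+w;\beta_k\mathbf 1)$, where $w_i=t_i(\vartheta_i-\beta_k)$.

Set $\rho_i=0$ for controls. If $\rho_i=\rho_j$, then $w_i=w_j$. Otherwise the ultrametric inequality gives $\rho(x_i,x_j)\ge\max(\rho_i,\rho_j)$. In both cases $|w_i-w_j|\le2\lambda\rho(x_i,x_j)^s$. So $v+w$ lies in the dilate and $|G(\vartheta)|\le\Lambda N$.

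Polarize $G$ to a multi-affine $F$ with one variable per treated observation. Facts E.1 and E.2 give
$$
F(\theta\mathbf 1)=\Psi(t,v;\theta\mathbf 1),\qquad|\partial_AF(\beta_k\mathbf 1)|\le\Lambda N\prod_{i\in A}\rho_i^{-s}.
$$
Define weights by $\Delta^{a_i}=\max(\rho_i^s,\Delta)$. Since $\tau$ is good, $\sum a_i<3-2/K$. If $a(A)<1$, then $\prod_{i\in A}\rho_i^{-s}=\Delta^{-a(A)}\le1/\Delta$. Corollary B.4 completes the proof. ∎

Sum Lemmas C.2 and C.3 over the good patterns, each of which has probability at most $2^n\mu(\tau)$. Bound the remaining patterns by (8) and Cauchy–Schwarz. For every invariant $\Phi$ we obtain
$$
\sup_\xi\big|\partial_\theta\mathbb E_{\theta,\xi}\Phi\big|_{\theta=\beta_1}\le\frac\Lambda\Delta\max_k\sup_\xi|\mathbb E_{\beta_k,\xi}\Phi|+\Lambda\,\Delta^{\gamma d/(2s)}\|\Phi\|_{L^2(\mu)} . \tag{11}
$$

## Appendix D. Proof of main results

### D.1 Proof of Proposition 3.3

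For the upper bound, match one pair per task at radius $\Delta_1^{1/s}$ and average the matched differences within each cluster, returning zero if there are none. The bias is $O(\Delta_1)$. Except with probability $O(\Delta_1^2)$, there are at least $c\Delta_1^{-2}$ matches. The risk is thus $O(\Delta_1)$.

The lower bound adapts Robins et al. (2009). Let $X$ be uniform on $q^d$ equal cubes of total volume at least $1/2$, separated by $1/(2dq)$. Put $u=cq^{-s_\pi}$, $v=cq^{-s_g}$ and $h=4uv$. Fix the other clusters at $\beta_k=k\delta$. For each task in cluster 1 and each cube, draw independent signs $\sigma,\sigma'$ and set $\pi=\frac12+\sigma u$. Compare
$$
(\beta_1,g)=(0,\ \sigma v)\qquad\text{with}\qquad(\beta_1,g)=(h,\ \sigma'v-h/2),
$$
using $Y\in\{-1,1\}$.

A cube with one observation has the same law under both priors. With $i\ge2$ observations, the two probability mass functions are at least $C^{-i}$ and differ by at most $C^ih$. Given the covariates, cubes are independent. So if $q^d\ge n$, the total squared Hellinger distance is at most
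$$
mq^d\sum_{i\ge2}\frac{(Cn/q^d)^i}{i!}\,h^2\le Cmn^2h^2/q^d .
$$
Take $q=\lceil(mn^2)^{1/(2s+d)}\rceil$, for which $q^d\ge n$ when $n\le m^{1/3}$. For small $c$, Le Cam's inequality gives risk at least a constant times $h$. ∎

### D.2 Proof of Theorem 3.4

Use the system of Lemma B.1. The stated task sizes supply enough pairs for both stages. Let $\varepsilon=\|b-\beta\|\le3/\log m$. For $j\in S_l$,
$$
\vartheta_{ji}-b_l=\beta_l-b_l+O(c_*\Delta^{a_i}).
$$
Expand $F_{k,b}$ at $b_l\mathbf 1$. Only sets with $a(A)\ge1$ contribute, and the only such singleton is $\{0\}$. If $|A|\ge2$ and $a(A)\ge1$, then
$$
\prod_{i\in A}(\varepsilon+3c_*\Delta^{a_i})\le C\Delta+C\varepsilon(\varepsilon+c_*).
$$
Hence
$$
F_{k,b}(\vartheta_j)=1\{l=k\}(\beta_k-b_k)+O\big(\Delta+\varepsilon(\varepsilon+c_*)\big),
$$
with constants independent of $c_*$. For small $c_*$, (6) and Assumption 3.2 give
$$
c\varepsilon-C\Delta\le\max_k|\mathbb E\hat S(F_{k,b})|\le C(\varepsilon+\Delta). \tag{12}
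$$

Let $\zeta$ be the uniform deviation in (6). Then $\mathbb E\zeta^2\le C/(m\Delta^{\gamma d/s})=C\Delta^2$. On the event of Lemma C.1, all candidates are within $3/\log m$ of $\beta$, and one is within $\Delta$. So (12) gives $\|\hat\beta-\beta\|\le C(\Delta+\zeta)$. Off that event the loss is bounded, and the probability is $o(\Delta)$. ∎

### D.3 Proof of Theorem 3.5

We obtain least favourable priors by separating convex sets, in the spirit of Polyanskiy and Wu (2019).

Let $\varphi_{\theta,\xi}$ be the density of one task, averaged over tree automorphisms. It is invariant and is a mixture of laws in the submodel. For $u\ge0$, let $\beta^u$ be $\beta^0$ with $u$ added to its first coordinate. Let $\mathcal C_u$ be the set of mixtures of the $\varphi_{\beta_k^u,\xi}$ that give each $k$ mass at least $1/(2K)$. This set is compact and convex.

Fix $0<h\le\Delta$. Let $\varphi_0\in\mathcal C_0$ and $\varphi_h\in\mathcal C_h$ be a closest pair in $L^2(\mu)$, at distance $\varepsilon$. We claim that, if $h\le\Delta/(8\Lambda)$ with $\Lambda$ as in (11),
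$$
\varepsilon\le C^n\Lambda\,h\,\Delta^{\gamma d/(2s)}. \tag{13}
$$

Assume $\varepsilon>0$. Put $\Phi_0=(\varphi_h-\varphi_0)/\varepsilon$ and $\Phi=\Phi_0-\langle\Phi_0,\varphi_0\rangle$. Then $\Phi$ is invariant and $\|\Phi\|_{L^2(\mu)}\le C^n$. Moreover, $\langle\Phi,\cdot\rangle\le0$ on $\mathcal C_0$ and $\langle\Phi,\cdot\rangle\ge\varepsilon$ on $\mathcal C_h$. Define
$$
\omega=\sup_{\xi,\ 0\le u\le h}\big|\mathbb E_{\beta_1^u,\xi}\Phi-\mathbb E_{\beta_1^0,\xi}\Phi\big| .
$$

Moving the first centre turns any $\varphi\in\mathcal C_0$ into a member of $\mathcal C_h$. Therefore
$$
\varepsilon+|\langle\Phi,\varphi\rangle|\le\omega\qquad\text{for all }\varphi\in\mathcal C_0 .
$$
Let $\varphi^*\in\mathcal C_0$ give equal mass to the clusters. Then $(\varphi_{\beta_k^0,\xi}+\varphi^*)/2\in\mathcal C_0$, so $|\mathbb E_{\beta_k^0,\xi}\Phi|\le3\omega$. It follows that $|\mathbb E_{\beta_k^u,\xi}\Phi|\le4\omega$ for all $k$, $\xi$ and $u\le h$. Integrating (11) over $u$ gives
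$$
\omega\le\frac{4h\Lambda}\Delta\,\omega+C^n\Lambda\,h\,\Delta^{\gamma d/(2s)} .
$$
The first term on the right is at most $\omega/2$, and $\varepsilon\le\omega$. This proves (13).

Since $\varphi_0\ge C^{-n}$, we have $\chi^2(\varphi_h,\varphi_0)\le C^n\varepsilon^2$. Take $h=\Delta/\Lambda'$, where $\Lambda'$ is a sufficiently large factor of the same form as $\Lambda$. Then
$$
\chi^2(\varphi_h,\varphi_0)\le\Delta^{2+\gamma d/s}/10=1/(10m).
$$

Draw the labels and nuisances of the $m$ tasks independently from the mixing law of $\varphi_0$, or from that of $\varphi_h$. The two data laws are within total variation $1/4$. Under each prior, Assumption 3.2 holds with probability tending to one. The first centres differ by $h$, so Le Cam's inequality gives $\mathcal R_K(m,n)\ge ch$. This proves both parts. ∎

### D.4 Proof of Theorem 3.6

If $n\le c_0\ell_m$, then $(n\log m)^{Cn}\le m^{2Cc_0}$. For small $c_0$, the first claim follows from Theorem 3.5(a) and Proposition 3.3.

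For the second claim, Proposition 3.3 shows that it suffices to attain risk $m^{o(1)}\Delta$ with $\Delta=\Delta_1$. Discard observations so that $n=\lceil C_0\ell_m\rceil$. Then $C^n=m^{o(1)}$.

In each task, reserve the first pair for a match at radius $\Delta^{1/s}$. Divide $[0,1]^d$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes, and pair the other observations within cubes using only their covariates. This gives at least $n/3$ pairs. Given the covariates, each has $T\ne T'$ independently with probability at least $3/8$.

Let $J=\lfloor n/(10K)\rfloor$. Let $U_j$ indicate that the first pair is matched and that at least $KJ$ other pairs have $T\ne T'$. Then $\Pr(U_j=1)\asymp\Delta^{d/s}$. Split the first $KJ$ such pairs into groups $A_1,\dots,A_K$ of size $J$, and define
$$
G_{jk}(b)=\prod_{l\ne k}\prod_{i\in A_l}\frac{Z_{ji}-b_l}{b_k-b_l},\qquad\hat\beta_k=\frac{\sum_jU_jZ_{j0}G_{jk}(\tilde\beta)}{\sum_jU_jG_{jk}(\tilde\beta)} .
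$$
Clip the ratio to $[-\frac12,\frac12]$, and set it to zero if it is undefined.

Fix $b\in\mathcal B$ with $\|b-\beta\|\le1/\log m$. Given the covariates and the indicators of $T\ne T'$, the differences are independent, with means within $Cn^{-s/(2d)}$ of $\theta_j$. For $j\in S_k$, the conditional mean of $G_{jk}(b)$ thus lies in $[2^{-n},2^n]$. For $j\notin S_k$, its absolute value is at most $C^nn^{-sJ/(2d)}$, which is below $1/m$ when $C_0$ is large.

Now normalize the sums $\sum_jU_jG_{jk}(b)$ and $\sum_jU_j(Z_{j0}-\beta_k)G_{jk}(b)$ by $m\Delta^{d/s}$. The first has mean at least $c2^{-n}$. The second has mean at most $C^n\Delta$ in absolute value. Expanding in monomials shows that their largest deviation $\zeta$ over $k$ and $b\in\mathcal B$ satisfies
$$
\mathbb E\zeta\le C^n(m\Delta^{d/s})^{-1/2}=C^n\Delta .
$$
On the event of Lemma C.1, we get $|\hat\beta_k-\beta_k|\le C^n(\Delta+\zeta)$. This follows from the ratio when $\zeta\le c2^{-n-1}$, and from clipping otherwise. Taking expectations completes the proof. ∎

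## Appendix E. Technical lemmas

**Fact E.1 (Polarization).** Let $G$ have degree at most $D_i$ in $x_i$. Introduce a block of $D_i$ new variables for each $i$, and replace $x_i^\nu$ by the $\nu$th elementary symmetric polynomial of that block divided by $\binom{D_i}\nu$. The result $\tilde G$ is multi-affine and satisfies $\tilde G(y\mathbf 1)=G(y\mathbf 1)$. If $A$ contains $\nu_i$ variables from block $i$, then
$$
\partial_A\tilde G(y\mathbf 1)=\partial^\nu G(y\mathbf 1)\prod_i\frac{(D_i-\nu_i)!}{D_i!}.
$$

**Fact E.2 (Markov and Chebyshev inequalities).** Let a polynomial of degree at most $k$ be bounded by $N$ on $[-1,1]$. Its derivative is bounded there by $k^2N$, its coefficient of degree $k$ by $2^kN$, and its values on $[-y,y]$ by $(2y)^kN$ for $y\ge1$.

Two consequences hold for polynomials of total degree at most $k$ in several variables. A bound $N$ on a box with half-widths $h_i$ gives the bound $k^{2k}N\prod_ih_i^{-\nu_i}$ for $\partial^\nu$ on that box. A bound $N$ on a centrally symmetric convex set gives the bound $(2y)^kN$ on its $y$-fold dilate.

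**Fact E.3 (Dyson's lemma; Esnault and Viehweg, 1984).** Let $Q\ne0$ be a complex polynomial in $q$ variables, of degree at most $D_i$ in $x_i$, where $D_1\ge\dots\ge D_q\ge1$. Let $y_1,\dots,y_K\in\mathbb C^q$, with $K\ge2$, differ pairwise in every coordinate. Put
$$
t_k=\min\Big\{\sum_i\nu_i/D_i:\ \partial^\nu Q(y_k)\ne0\Big\},
$$
and let $V(t)$ be the volume of $\{y\in[0,1]^q:\sum_iy_i\le t\}$. Then
$$
\sum_{k=1}^KV(t_k)\le\prod_{i=1}^q\Big(1+(K-2)\sum_{l>i}\frac{D_l}{D_i}\Big).
$$
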